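# The Price of Mastery in the Boolean Task Algebra

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-shot Boolean composition relies on extended value functions, which record how to reach each of $n$ goals. These are learned by updating all goals from every sampled transition, and grid world experiments suggest that this takes only a constant factor more samples than learning a regular value function. We determine how small this factor can be made by choosing the order of the updates. Its worst-case value is exactly $n$: updating all goals together can save essentially nothing over learning them one at a time. The factor remains linear in $n$ with unit costs and two actions, and also in reversible grid worlds with two floors. In contrast, every reversible planar environment with $m$ transitions admits an order with factor $O(\log m)$, however many goals it has.

## 1 Introduction

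An agent that composes skills can solve many tasks after training on few. Nangue Tasse et al. (2020) show that, under deterministic dynamics, about $\log_2 n$ base tasks suffice to solve every Boolean task over $n$ goals. Terrés-Caballero and van Hoof (2026) reduce this to two. The earlier disjunctive approach needs $n$ base tasks (van Niekerk et al., 2019).

These counts use different units. The disjunctive approach learns regular value functions, whereas the Boolean algebra needs *extended* ones. It therefore saves samples only if one extended function is much cheaper to learn than $n$ regular ones. This seems plausible, because a single transition updates every goal. In the Four Rooms domain, Nangue Tasse et al. measure only a constant factor between the two kinds of function.

We ask how far this factor can be reduced in general. We let the learner know the environment and choose any order of updates, so our lower bounds apply to every exploration strategy and replay rule. Our contributions are as follows:

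1. *The exact worst case:* The factor never exceeds $n$, and it can be arbitrarily close to $n$ in environments of size quasipolynomial in $n$.
2. *Simple hard environments:* It can approach $n/2$ with unit costs and two actions. It can be at least $n/4$ in a reversible grid world with two floors.
3. *A planar guarantee:* It is at most $6\lceil\log_2 m\rceil+3$ in every reversible planar environment with $m$ transitions, a class that includes Four Rooms.

## 2 Preliminaries

We consider finite, deterministic, undiscounted MDPs with a set $\mathcal G$ of $n$ absorbing goals. Some goal is reachable from every state, and action sets may depend on the state. A *transition* $e=(s,a)$ is a non-terminal state together with one of its actions. It leads to the state $e^+$ and has cost $c(e)=-r(s,a)>0$. There are $m$ transitions. A task assigns a terminal reward $r(g)$ to each goal.

Following Nangue Tasse et al. (2020), the optimal extended value function satisfies
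$$\bar Q^*(e,g)=-c(e)+\bar V^*(e^+,g),\qquad \bar V^*(s,g)=\max_{e\text{ leaving }s}\bar Q^*(e,g).$$
At terminal states, $\bar V^*(g,g)=r(g)$ and $\bar V^*(g',g)=\bar r_{\rm MIN}$ for $g'\ne g$. We take $\bar r_{\rm MIN}$ low enough that, whenever $g$ is reachable, the optimal paths for $g$ are the shortest paths to $g$.

The learner holds a table $\bar Q$, from which $\bar V$ is defined in the same way. A *backup* of $e$ performs
$$\bar Q(e,g)\leftarrow(1-\alpha)\,\bar Q(e,g)+\alpha\,\big({-c(e)}+\bar V(e^+,g)\big)\qquad\text{for all }g\in\mathcal G.$$
The step size $\alpha\in[0,1]$ may vary with the goal and with time. Goal-oriented Q-learning performs one backup per sample.

## 3 Lower Bounds for Extended Value Functions

We first define the quantity of interest and then determine its worst case. Proofs are collected in the supplementary material.

### 3.1 The Price of Mastery

Veeriah et al. (2018) use *mastery* for the ability to reach every goal. To measure its cost, we must exclude tables that are correct from the start.

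**Assumption 1.** The initial table is pessimistic: every entry is strictly below its optimal value.

**Definition 1.** The *price of mastery* is the smallest number of backups that can produce $\bar Q=\bar Q^*$, divided by $m$.

None of our bounds depends on the task or on the particular initial table. The upper bounds use the fact that values travel backwards along optimal paths.

**Lemma 1.** *Let $\alpha=1$ throughout, and let $e_1,\dots,e_h$ be an optimal path for $g$ from $s$. Once $e_h,\dots,e_1$ has occurred as a subsequence of the backups, $\bar V(s,g)$ is exact and remains so.*

**Corollary 1.** *A regular optimal Q-function can be learned in $m$ backups, and no fewer. The price of mastery lies between $1$ and $n$.*

The price is thus the ratio between the best possible costs of learning an extended and a regular value function.

The lower bounds use a converse. Fix $\eta>0$ no larger than any initial error or any nonzero gap $\bar V^*(s,g)-\bar Q^*(e,g)$, where $e$ leaves $s$. In a run that learns the table, let $\tau_g(e)$ be the index of the first backup after which the error in $\bar Q(e,g)$ is below $\eta$.

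**Lemma 2.** *If the optimal path for $g$ from $e^+$ is unique and contains $e'$, then $\tau_g(e')<\tau_g(e)$. The same holds if every initial entry is strictly above its optimal value.*

Backup number $\tau_g(e)$ is a backup of $e$. The total number $T$ of backups therefore satisfies
$$T\ \ge\ \sum_e\big|\{\tau_g(e):g\in\mathcal G\}\big|.\tag{1}$$
All our lower bounds come from (1). They consequently also hold for optimistic initialisation, and for learners that only seek errors below $\eta$.

### 3.2 Environments with Unit Costs

Suppose that two goals traverse the same set of transitions in opposite orders. By Lemma 2, their times $\tau$ agree on at most one transition of the set. Giving each goal a different scale at which to reverse the order yields our first bound.

**Theorem 1.** *For every $n\ge2$ and $\varepsilon>0$, there is an environment with $n$ goals, unit costs and at most two actions per state whose price of mastery is at least $n/2-\varepsilon$.*

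### 3.3 The Exact Worst Case

The environment of Theorem 1 is exponentially large in $n$ and misses the upper bound by a factor of two. The Boolean task algebra allows any task-independent costs, and using them improves both points.

**Theorem 2.** *For every $n\ge2$ and $\varepsilon\in(0,1)$, there is an environment with $n$ goals and $m\le(n/\varepsilon)^{O(\log n)}$ transitions whose price of mastery is at least $n-\varepsilon$. Hence the supremum of the price over environments with $n$ goals is exactly $n$.*

The disjunctive approach can learn all $n$ of its base tasks in $nm$ backups. In this environment, a *single* extended value function takes at least $(n-\varepsilon)m$. Reducing the number of base tasks, even to one, therefore guarantees no saving in samples.

## 4 Mastery in Grid Worlds

The preceding examples use one-way moves, which Four Rooms does not have. We now ask which feature of that domain makes mastery cheap.

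An environment is *reversible* if each transition between non-terminal states has an opposite transition of equal cost. It is *planar* if the graph on its non-terminal states is planar. A *grid world with $f$ floors* is a reversible environment whose graph is a subgraph of the grid $\mathbb Z^2\times\{1,\dots,f\}$, with each goal entered from one cell. Different passages may have different costs.

### 4.1 Two Floors

Reversibility rules out the conflicts between pairs of goals used above. Three goals can still impose cyclic requirements, and the corners theorem of additive combinatorics shows that a learner cannot avoid them.

**Theorem 3.** *For every $n\ge3$, there is a grid world with two floors, $n$ goals and $m\le2^{(\log n)^{O(1)}}$ transitions whose price of mastery is at least $n/4$.*

In this family, the price grows faster than every power of $\log m$.

### 4.2 One Floor

**Theorem 4.** *The price of mastery of every reversible planar environment is at most $6\lceil\log_2m\rceil+3$.*

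The proof builds one sequence of $O(m\log m)$ moves that contains a shortest path between every connected pair of states as a subsequence. It orders the moves by walking around a single shortest-path tree. In that order, every shortest path first spreads outwards and then closes inwards, and both phases can be scheduled by divide and conquer.

The environment of Theorem 1 is also planar, and suitable parameters give it price $\Omega(\log m/\log\log m)$. Planarity alone therefore does not give a constant factor.

## 5 Related Work

Updating all goals from one transition goes back to Kaelbling (1993), and has been combined with function approximation by Veeriah et al. (2018) and Matthews et al. (2026). Work on the Boolean task algebra bounds the number of base tasks and measures sample costs empirically (Nangue Tasse et al., 2020; Terrés-Caballero and van Hoof, 2026). We are not aware of earlier bounds on the best possible order of all-goal backups as a function of the number of goals.

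The closest theory concerns graphs. Mertzios et al. (2019) schedule edges so as to preserve reachability or all simple paths. Eppstein (2023) proves lower bounds for relaxation orders chosen before the costs are known, whereas our learner knows them. Assadi et al. (2025) show that covering exact distances by sparse acyclic graphs can require polynomially many such graphs. Each path must stay within one graph there, a restriction that backups do not have.

The DAG projections of Haeupler et al. (2026) yield sequences of length $m^{1+o(1)}$ containing $(1+\varepsilon)$-approximate shortest paths, in any graph with polynomially bounded integer costs. For undirected planar graphs, Theorem 4 gives exact paths, arbitrary costs and length $O(m\log m)$.

We borrow several ideas. Forcing unique shortest paths through directions in convex position follows Hesse (2003) and Coppersmith and Elkin (2006). Reversing digits to obtain orders with short common subsequences appears in Beame et al. (2009). Cutting a planar graph along a shortest-path tree is standard (Thorup, 2004). Das et al. (2022) apply divide and conquer to planar shortest paths, but contract paths, which one-step backups cannot do.

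## 6 Conclusion

Learning an extended value function can cost as much as learning every goal separately, even under the best order of updates. In reversible planar environments, a logarithmic factor suffices.

Our lower bounds count one-step tabular backups. For a learner that uses replay or a model, they bound updates rather than interactions. Theorem 4 provides a good order, but does not say that $\varepsilon$-greedy exploration finds it. We leave open whether its logarithm can be replaced by a constant.

# Supplementary Material

## A Proofs of Properties of Backups

A backup is monotone in the table and fixes $\bar Q^*$. A table that starts below $\bar Q^*$ therefore never exceeds it, and a table that starts above never falls below it.

*Proof of Lemma 1.* The transition $e_h$ ends at a terminal state, so every backup of it writes the exact value. Since $e_h$ is optimal, $\bar V(\cdot,g)$ at its tail is exact from then on. Repeat the argument for $e_{h-1},\dots,e_1$. ∎

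*Proof of Corollary 1.* Every transition needs at least one backup, by Assumption 1. For a fixed $g$, back up all transitions with $\alpha=1$, in non-increasing order of $\bar V^*(e^+,g)$. Costs are positive, so an optimal path from $e^+$ is backed up in reverse before $e$ is. By Lemma 1, all entries for $g$ become exact and remain so. Doing this for each goal takes $nm$ backups. For a regular value function, one such pass suffices. ∎

*Proof of Lemma 2.* Backup $\tau_g(e)$ takes an error of at least $\eta$ to an error below $\eta$. The new error is a convex combination of the old error and the error in $\bar V(e^+,g)$, and these have the same sign. So the error in $\bar V(e^+,g)$ was already below $\eta$.

Let $e_1$ be the only optimal transition leaving $e^+$. In the pessimistic case, all other entries at $e^+$ are at most $\bar V^*(e^+,g)-\eta$, so $\bar Q(e_1,g)=\bar V(e^+,g)$. In the optimistic case, $\bar V^*(e^+,g)\le\bar Q(e_1,g)\le\bar V(e^+,g)$. In both cases $\tau_g(e_1)<\tau_g(e)$. Continue along the path until $e'$ is reached. ∎

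## B Proof for Unit Costs

*Proof of Theorem 1.* Fix $r\ge2$, and put $\ell_j=(2r)^j$ and $N=\ell_{n+1}$. The states $1,\dots,N$ form a directed cycle of *forward steps*.

For each goal $j\in\{1,\dots,n\}$, divide the states into consecutive *$j$-periods* of length $\ell_{j+1}$. Divide each period into $2r$ consecutive *$j$-blocks* of length $\ell_j$, and call the first $r$ blocks *active*. In every $j$-period, add:

- a jump from the last state of block $i$ to the first state of block $i-1$, for $2\le i\le r$;
- a transition from the last state of block $1$ to goal $j$.

A state that receives an extra action for $j$ is divisible by $\ell_j$ but not by $\ell_{j+1}$. Each state thus has at most two actions, and $m\le N(1+1/(2r))$.

**Optimal paths.** Fix $j$ and write $\ell=\ell_j$. At the $t$-th state of block $i$ of a period, define
$$H=\begin{cases}i\ell-t+1,& i\le r,\\ (2r-i+2)\ell-t+1,& i>r,\end{cases}$$
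and put $H=0$ at goal $j$. Apart from those entering other goals, the transitions behave as follows.

- Forward steps inside a block or out of an inactive block lower $H$ by one. So do the extra transitions added for $j$.
- Forward steps out of an active block raise $H$.
- Jumps for $j'<j$ move backwards inside a $j$-block, and so raise $H$.
- Jumps for $j'>j$ go from the last state of a $j$-period to the first state of a $j$-period, and so lower $H$ by one.

Hence $H$ is a lower bound on the distance to $j$. At each state of an active block, exactly one transition lowers $H$, and it leads to an active block or to the goal. The unique optimal path from active block $i$ therefore finishes that block and then traverses blocks $i-1,\dots,1$.

**Counting.** Consider the $F=N(1-1/(2r))$ forward steps inside $1$-blocks. For each goal, exactly half of them lie in its active blocks.

Let $j<h$, and take a $j$-period inside an active $h$-block. Take the $r$ steps at a common offset in its active $j$-blocks. Goal $h$ traverses these in increasing order and goal $j$ in decreasing order. By Lemma 2, $\tau_j=\tau_h$ on at most one of them. So $\tau_j=\tau_h$ on at most $F/(2r)$ of the steps active for both goals.

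The number of distinct values in a list is at least its length minus the number of equal pairs. By (1),
$$\frac Tm\ \ge\ \frac1m\left(\frac{nF}2-\binom n2\frac F{2r}\right)\ \ge\ \left(\frac n2-\frac{n^2}{4r}\right)\frac{2r-1}{2r+1}.$$
This tends to $n/2$ as $r$ grows. ∎

For the remark in Section 4.2, draw jumps from even-numbered blocks inside the cycle and the others outside. Jumps on the same side span nested or disjoint intervals, so the graph is planar. Taking $r=n$ gives price $\Omega(n)$ with $m=n^{O(n)}$.

## C Proof for the Exact Worst Case

One construction serves for Theorems 2 and 3. Write $[B]=\{1,\dots,B\}$. Suppose each goal $g$ has a nonzero *direction* $u_j(g)\in\mathbb Z^2$ at each *level* $j\le k$, subject to the following condition:

> **(D)** If $u_j(g)$ is a positive multiple of $u_j(h)$, then $u_i(g)=u_i(h)$ for all $i\le j$.

Let $X=([B]^2)^k$. A direction $u$ partitions $[B]^2$ into *lines*, the maximal progressions with difference $u$. Define a successor $f_g(p)$ of $p\in X$ as in an odometer. Find the least $j$ with $p_j+u_j(g)\in[B]^2$ and add $u_j(g)$ to $p_j$. Then move each $p_i$ with $i<j$ to the start of its $u_i(g)$-line. If there is no such $j$, leave $f_g(p)$ undefined.

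The environment consists of:

- for each $p\in X$, a *corridor* of unit-cost steps $(p,0)\to\dots\to(p,\lambda)$;
- for each goal $g$, a state $z_g$ with a unit-cost transition to $g$;
- for each $p$ and $g$, a *link* from $(p,\lambda)$ to $(f_g(p),0)$, or to $z_g$ if $f_g(p)$ is undefined. Coinciding links are identified.

**Lemma 3.** *The links can be given positive costs with the following properties.*

1. *From every corridor state, the optimal path for each goal $g$ is unique.*
2. *If $q\in X$ is obtained from $p$ by adding a positive integer multiple of $u_j(g)$ to $p_j$, then the optimal path for $g$ from corridor $p$ traverses corridor $q$ forwards.*

*If no two directions at one level point in opposite directions, both properties also hold when all corridor steps and links are made two-way.*

*Proof.* For weights $W_1,\dots,W_k$ and a constant $Z$ chosen below, put
$$\varphi_g(p)=\sum_jW_j\frac{\langle u_j(g),p_j\rangle}{\|u_j(g)\|},\qquad H_g(p,i)=Z-\varphi_g(p)-i.$$
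Put $H_g(z_g)=0$, and $H_g(z_h)=Z$ for $h\ne g$. Give each link of $g$ a cost equal to the drop in $H_g$ along it. Coinciding links receive equal costs, by (D).

The *reduced cost* for $g$ of a move from $s$ to $s'$ is its cost plus $H_g(s')-H_g(s)$. It is $0$ on forward corridor steps and on links of $g$, and $2$ on backward corridor steps.

Consider a link of $h$ from corridor $p$ to corridor $q$ that advances level $j$. For any goal $g$, let $\theta$ be the angle between $u_j(g)$ and $u_j(h)$. Then
$$\Delta_g:=\varphi_g(q)-\varphi_g(p)=W_j\|u_j(h)\|\cos\theta+E,\qquad |E|\le2B\sum_{i<j}W_i.$$
The link has cost $\Delta_h-\lambda$. Its reduced cost for $g$ is $\Delta_h-\Delta_g$ forwards and $\Delta_h+\Delta_g-2\lambda$ backwards.

Choose $W_1,W_2,\dots$ in turn, each sufficiently large. The cost is then positive. The forward reduced cost is positive unless $\theta=0$, in which case (D) shows that the link is also a link of $g$. The backward reduced cost is positive unless $\theta=\pi$, which is excluded in the two-way case.

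Finally, take $Z$ large. The links into $z_h$ then have positive cost. Their reduced costs are positive in both directions, except forwards for $h$ itself.

All reduced costs for $g$ are now non-negative, and they vanish only on forward corridor steps and forward links of $g$. The map $f_g$ runs through a product of $k$ lines in lexicographic order, with level $k$ most significant. Following these moves therefore reaches $z_g$, and gives the unique shortest path. In property 2, $q$ lies in the same product of lines as $p$ and comes later. ∎

*Proof of Theorem 2.* Let $k=\lceil\log_2n\rceil$ and label the goals by distinct strings $b\in\{0,1\}^k$. Set
$$u_j(b)=(-1)^{b_j}\Big(1,\ \sum_{i<j}b_i2^{i-1}\Big).$$
The direction of $u_j(b)$ determines $b_1,\dots,b_j$, so (D) holds. Also $\|u_j(b)\|_1\le n$, so each direction has at most $nB$ lines.

If $g$ and $h$ first differ in bit $j$, then $u_j(g)=-u_j(h)$. Fix a position within the corridors, all coordinates of $p$ except $p_j$, and one $u_j(g)$-line for $p_j$. By Lemmas 2 and 3, $\tau_g$ strictly decreases along this line and $\tau_h$ strictly increases. They agree at most once.

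Thus $\tau_g=\tau_h$ on at most a fraction $n/B$ of the $\lambda|X|$ corridor steps. Counting as in Appendix B,
$$T\ge\lambda|X|\Big(n-\frac{n^3}{2B}\Big),\qquad m\le(\lambda+2n)|X|.$$
Taking $B=\lambda=\lceil4n^3/\varepsilon\rceil$ gives $T/m\ge n-\varepsilon$. The size bound follows from $|X|=B^{2k}$, and Corollary 1 gives the matching upper bound. ∎

## D Proof for Two Floors

A *corner* is a set $\{(a,b),(a+d,b),(a,b+d)\}$ with $d\ne0$. Let $\delta(M)$ be the largest density of a corner-free subset of $[M]^2$. Ajtai and Szemerédi (1974) prove that $\delta(M)\to0$. Jaber et al. (2025) prove that $\delta(M)\le\exp(-(\log M)^{c})$ for an absolute constant $c>0$ and all large $M$. We need the second result only for the size bound.

*Proof of Theorem 3.*

**Directions.** Number the goals $1,\dots,n$. A random $3$-colouring gives a fixed triple three different colours with probability $2/9$. By a union bound, there are $k=\lceil12\ln n\rceil$ colourings such that every triple receives three colours in at least one of them.

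Identify the colours with the vectors $(1,0)$, $(-1,1)$ and $(0,-1)$. If $g$ has colour $w$ in colouring $j$, set
$$u_j(g)=10n\,w+g\,w^\perp,$$
where $w^\perp$ is $w$ turned anticlockwise by a right angle. The angle from $w$ to $u_j(g)$ lies between $0^\circ$ and $6^\circ$, and is different for different goals.

The angular gaps between the colours are $135^\circ$, $135^\circ$ and $90^\circ$. So no two directions at one level are collinear, and the two-way version of Lemma 3 applies. Moreover, three directions of different colours leave all angular gaps below $180^\circ$. They therefore have positive integer multiples $v_1,v_2,v_3$ with
$$v_1+v_2+v_3=0.$$
Taking $2\times2$ determinants as the multipliers gives entries of size $O(n^3)$.

**Few backups serve three goals.** Fix three goals and a level $j$ at which their colours differ. Fix a forward position within the corridors and all coordinates except $p_j$. Let $Y\subseteq[B]^2$ be the set of values of $p_j$ at which the three times $\tau$ coincide.

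By Lemmas 2 and 3, the common time strictly decreases whenever we move within $Y$ by a positive integer multiple of some $v_i$. For an integer $d\ne0$ of either sign, the points
$$y,\qquad y+dv_1,\qquad y-dv_3$$
form a cycle of three such moves. They cannot all lie in $Y$.

It follows that, for every $y\in\mathbb Z^2$, the set $\{(a,b)\in[M]^2:y+av_1-bv_3\in Y\}$ is corner-free. Take $B=Cn^3M$ for a large constant $C$, so that at most $(3B)^2$ of these sets are non-empty. Their sizes sum to $M^2|Y|$. Hence $|Y|\le9\delta(M)B^2$.

Choose $M=2^{(\log n)^{O(1)}}$ with $9n^3\delta(M)\le1/(2n)$. On all but a fraction $1/(2n)$ of the forward corridor steps, no three times coincide. Each such step contributes at least $n/2$ to (1), and every backward step contributes at least one. Therefore
$$T\ge\lambda|X|\,(n/2+3/4).\tag{2}$$

**Drawing on two floors.** Call the corridor endpoints and the states $z_g$ *junctions*, and number the links $1,\dots,K$.

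- Replace each junction by its own row on the lower floor, occupying columns $1,\dots,K$. The two ends of a corridor receive adjacent rows.
- Draw link $i$ in column $i$ of the upper floor, with stairs down to the rows of its two endpoints. Spread its cost over these passages.
- Take $\lambda$ odd, and draw each corridor as a U-shaped path of length $\lambda$ to the left of its two rows.
- Enter goal $g$ from one cell in the row of $z_g$, and make all other adjacencies walls.

Give the passages within junction rows a sufficiently small positive cost. Contracting these rows recovers the previous graph, with its links subdivided. Optimal paths from corridor states therefore remain unique and traverse the same corridors, so (2) still holds.

Now $m=2\lambda|X|+m_0$, where $m_0=O(n^2|X|^2)$ does not depend on $\lambda$. Taking $\lambda=2nm_0+1$ gives $T/m\ge n/4$. Since $|X|=B^{2k}$, we also have $m\le2^{(\log n)^{O(1)}}$. ∎

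## E Proof for One Floor

A *dart* is an edge with an orientation. A sequence of darts *contains* a path if the darts of the path occur in it in order.

**Lemma 4.** *Let a connected, simple, undirected planar graph have $L\ge2$ darts, positive costs and unique shortest paths. Some sequence of at most $L(6\lceil\log_2L\rceil+2)$ darts contains every shortest path.*

*Proof.* Fix a plane drawing and a rooted shortest-path tree. Walk once around the tree, starting at the root. List each tree dart as it is traversed, and each non-tree dart as the walk passes the point where it leaves its tail. This places the darts at positions $1,\dots,L$.

Call two pairs of positions *interleaved* if they alternate in this order. The listing has three properties:

- **(a)** The non-tree darts leaving a vertex and its descendants are consecutive among the non-tree darts.
- **(b)** The tree darts between two non-tree darts form a walk from the tail of the first to the tail of the second. This walk contains the tree path between those tails.
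- **(c)** The two positions of a non-tree edge form a *chord*, and no two chords are interleaved. Indeed, contracting the tree turns these edges into non-crossing loops at one vertex.

**Encoding a path.** Write a shortest path as
$$P=S_0\,e_1\,S_1\cdots e_q\,S_q,$$
where the $e_i$ are non-tree darts and the $S_i$ are tree paths, possibly single vertices. Suppose for now that $q\ge1$.

Let $x_{2i-1}$ be the position of $e_i$, and $x_{2i}$ the position of its reverse. The sequence $x_1,\dots,x_{2q}$ alternates between *chord steps*, which represent the $e_i$, and *tree steps*, which represent $S_1,\dots,S_{q-1}$.

Let $t_i$ be the vertex of $S_i$ nearest the root. No vertex of another segment $S_j$ is a descendant of $t_i$. Otherwise the tree path from $t_i$ to that vertex would be shortest, and by uniqueness it would equal the part of $P$ between them. That part contains a non-tree edge, a contradiction. By (a),

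> **(d)** no point of the sequence lies strictly between the two ends of a tree step.

**The shape of a path.** Call a sequence *expanding* if each point lies outside the interval spanned by its predecessors. Let $x_i$ be the smallest of $x_1,\dots,x_{2q}$. We claim that both
$$x_1,\dots,x_i\qquad\text{and}\qquad x_{2q},\dots,x_i$$
are expanding.

Place the $2q$ points on a circle in numerical order, and draw each step as a straight segment. By (c) and (d), no two segments cross. Every prefix of the sequence is therefore consecutive on the circle. Otherwise two of its points would alternate with two points of the remaining suffix, and the curves drawn by the prefix and the suffix would cross. Every suffix is likewise consecutive.

A set that is consecutive on the circle and omits the smallest point is consecutive in the linear order. Applying this to the prefixes ending before $x_i$ and the suffixes starting after $x_i$ proves the claim.

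**A sequence for expanding paths.** For an interval $J$ of positions, we define a dart sequence $\Sigma(J)$. It is empty if $|J|=1$. Otherwise split $J$ into halves $J^-$ and $J^+$, and call a chord with one end in each half a *rung*. By (c), the rungs are nested.

We can therefore assign a real time $t(x)$ to each $x\in J$ with two properties. Within each half, time strictly increases with distance from the split. The two ends of each rung have equal times.

Let $\Sigma(J)$ be the concatenation of:

1. $\Sigma(J^-)$ and $\Sigma(J^+)$;
2. the darts of $J$ in order, followed by their reverses in reverse order;
3. the darts of $J$ in order of time, with ties broken arbitrarily and each tree dart of $J^-$ replaced by its reverse.

For the full interval, $\Sigma=\Sigma([L])$ has length at most $3L\lceil\log_2L\rceil$.

We prove by induction that $\Sigma(J)$ contains the path represented by any expanding sequence $y_1,y_2,\dots$ in $J$ of alternating chord and tree steps satisfying (d). If all the points lie in one half, part 1 suffices.

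Otherwise let $y_a$ be the first point outside the half containing $y_1$. Part 1 contains the steps up to $y_{a-1}$. By (b), part 2 contains the step from $y_{a-1}$ to $y_a$.

For $j\ge a$, the points $y_1,\dots,y_j$ meet both halves. Since the sequence is expanding, $y_{j+1}$ is farther from the split than every earlier point in its half. There are two cases.

- Suppose the step from $y_j$ to $y_{j+1}$ changes halves. An earlier point then lies between its ends, so by (d) it is a chord step. It is thus a rung, and $t(y_{j+1})=t(y_j)$.
- Suppose the step stays in one half. Then $t(y_{j+1})>t(y_j)$.

In part 3, the dart of a chord step appears at time $t(y_j)$. A tree step always falls under the second case, and by (b) its darts appear in order at times strictly between $t(y_j)$ and $t(y_{j+1})$. As the two kinds of step alternate, part 3 contains all the remaining steps in order. This completes the induction.

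**Assembly.** Let $\Sigma^{-1}$ be $\Sigma$ in reverse order with every dart reversed. Then $\Sigma$ contains the part of $P$ represented by $x_1,\dots,x_i$. Applying the same result to the reverse of $P$ shows that $\Sigma^{-1}$ contains the part represented by $x_i,\dots,x_{2q}$.

Let $U$ list the upward tree darts by decreasing depth, followed by the downward tree darts by increasing depth. It contains every tree path and has length at most $L$. The sequence $U\,\Sigma\,\Sigma^{-1}\,U$ therefore contains $P$, including when $q=0$. It does not depend on $P$ and has the stated length. ∎

*Proof of Theorem 4.* Consider the graph on the non-terminal states. Discard loops, and keep one cheapest edge from each parallel class. Break ties by perturbing the edge costs, so slightly that the resulting unique shortest paths are also shortest for the original costs. Apply Lemma 4 to each component that has an edge.

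With $\alpha=1$, first back up every transition that enters a goal. Then back up the darts of each sequence from Lemma 4, from last to first.

Every pair $(s,g)$ has an optimal path consisting of one of the chosen shortest paths followed by a transition into a goal. By Lemma 1, every $\bar V(s,g)$ is now exact. One further pass over all $m$ transitions makes $\bar Q$ exact. The total number of backups is at most $m(6\lceil\log_2m\rceil+3)$. ∎
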